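# The Concavity Gap in Delivery Slot Pricing: A Square-Root Law under a Price Cap and a Uniform Bound without Price Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the value function of the slot pricing problem in attended home delivery can be from a concave function, and find that the maximum delivery charge decides the answer. Let $N$ be the expected number of customers still to arrive. Under any finite cap on charges, the distance is $O(\sqrt N)$. This order is attained with two slots and an affine delivery cost, for all logit parameters and however small the arrival probability per time step. Recursive concave upper bounds then overestimate the optimal profit by order $\sqrt N$. Without a cap, and for arrival probabilities up to $1/2$, the distance is $O(\log^2N)$. If the minimum charge is also inactive, it is bounded by a constant independent of the horizon and the capacities, for any number of slots and any convex cost with bounded marginal costs. We illustrate both regimes with examples that can be checked by hand.

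## 1 Introduction

### 1.1 Concave Approximation in Attended Home Delivery

An online grocer can steer customers between delivery slots by varying the delivery charges. The optimal charges solve a dynamic program (DP) whose state space is too large to enumerate. Its value function is therefore approximated, for example by an affine function [4] or by a minimum of affine functions [3]. Both approximations are concave.

Lebedev, Goulart and Margellos [1] support this choice by showing that the value function has a concave extension under an assumption on one step of the DP. They propose to meet the assumption by making the arrival probability $\lambda$ small. Their later work [2] also chooses $\lambda$ after the horizon, and their cutting-plane method [3] assumes that the Bellman operator preserves the class of concave extensible, submodular functions. A business can shorten its time steps, but this leaves its expected number of customers $N$ unchanged.

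In this paper, we drop the assumption and study the measure of concavity that [1] evaluates in its numerical example. How large can the violation of concavity become as $N$ grows? The answer is the error that every concave approximation must make, whatever its basis functions or number of cuts.

Earlier work bounds this error through the deterministic relaxation, which is concave. The relaxation is accurate to $O(\sqrt N)$ [5], and to $O(\log N)$ in smooth, non-degenerate pricing problems [6]. Its error is at least logarithmic even for one product [7], so it cannot give a constant bound. Exact structural results include monotone opportunity costs for two products [8] and the failure of quasi-concavity of sample-path profits under uncontrolled substitution [9].

Closest to our lower bound is the work of Li, Wang and Zhang [10] on the regret of re-solving policies at fixed prices. They approximate the optimal revenue to within a constant by a Gaussian benchmark, and observe that selling more under logit choice can reduce the variance of resource use. The same effect drives our lower bound.

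We show that a price cap makes the distance from concavity $\Theta(\sqrt N)$, so that no concave function improves on the order of the deterministic relaxation. Without price limits the distance is $O(1)$, uniformly over all states, including degenerate and nearly full ones. To our knowledge, both results are new. The proof of the second uses the idea, due to Marton [11] and developed in [12], of paying for the conditional mean of a coupling error with relative entropy. Klartag and Lehec [13] use a related coupling of controlled Poisson processes to prove a discrete Prékopa–Leindler inequality.

Section 2 formulates the problem and Section 3 states the results. Section 4 proves them, with the proofs of the lemmata deferred to the Appendix. Section 5 gives examples and Section 6 concludes.

### 1.2 Notation

We write $1_i$ for the $i$th unit vector, $\mathbf 1$ for the vector of ones, $\|\cdot\|$ for the Euclidean norm and $u^+:=\max\{u,0\}$. The variable $Z$ is standard normal. We set $0\cdot\infty=0$ and $0\log0=0$.

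## 2 Revenue Management Problem Formulation

### 2.1 Problem Statement

We use the model of [1]. There are $n$ sub-area/slot pairs $i=(a,s)$, which we call slots, and we write $i\in a$ if $i$ belongs to sub-area $a$. In each time step, a customer arrives with probability $\lambda\in(0,1)$ and comes from sub-area $a$ with probability $\pi(a)>0$.

The business sets charges $d_i\in[\underline d,\bar d]\cup\{\infty\}$. As in [3], it may withdraw any slot by setting $d_i=\infty$, and it must do so when the slot is full. We allow $\bar d=\infty$. We choose the unit of money so that the price sensitivity is $\beta_d=-1$. Slot $i=(a,s)$ then has attraction and sale probability
$$
v_i=e^{\beta_c+\beta_s-d_i},\qquad p_i(d)=\lambda\pi(a)\frac{v_i}{1+\sum_{j\in a}v_j}.
$$
An order earns $r+d_i$. The order vector lies in $X:=\{x\in\mathbb Z^n: 0\le x\le\bar x\}$, and a delivery cost $C(x)$ is paid at the end.

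### 2.2 Dynamic Programming Formulation

We index the value function by the spare capacity $y=\bar x-x\in X$ and the number $k$ of remaining steps, and we put $N:=\lambda k$. The opportunity costs are $\gamma_{k,i}(y):=V_k(y)-V_k(y-1_i)$, with $\gamma_{k,i}(y):=\infty$ if $y_i=0$. The DP is
$$
V_{k+1}(y)=(\mathcal TV_k)(y):=V_k(y)+\max_d\sum_ip_i(d)\,[r+d_i-\gamma_{k,i}(y)],\qquad V_0(y)=-C(\bar x-y),\tag{1}
$$
where withdrawn slots contribute zero. For $\bar d<\infty$, the fixed point identified in [1] is the affine function
$$
V^*(y):=(r+\bar d)\mathbf 1^\top y-C(\bar x).
$$

## 3 Concavity Gap Theorems

### 3.1 Definitions

**Definition 1.** The concave closure $\tilde V(z)$ of $V:X\to\mathbb R$ is the maximum of $\mathbb EV(Y)$ over random vectors $Y$ in $X$ with mean $z$. We call $V$ concave extensible if $\tilde V=V$ on $X$.

**Definition 2.** The concavity gap is $G_k:=\max_{y\in X}[\tilde V_k(y)-V_k(y)]$.

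This is the negative of the measure $\epsilon$ in [1, Section 5]. Since $\tilde V_k$ is the least concave majorant of $V_k$, the smallest uniform error of a concave approximation to $V_k$ is exactly $G_k/2$.

### 3.2 Assumptions

**Assumption 1.** The function $-C$ is concave extensible.

**Assumption 2.** All marginal costs $C(x+1_i)-C(x)$ lie in $[0,L]$ for some finite $L\le r+\bar d$.

These correspond to Assumptions 1 and 2 of [1]. The lower limit $0$ is a normalisation, since adding a constant to $r$ and to all marginal costs changes $V_k$ by an affine function.

**Lemma 1.** *Under Assumptions 1 and 2, $V_0$ is the restriction to $X$ of a function $g:\mathbb R^n\to\mathbb R$ that is a minimum of finitely many affine functions with gradients in $[0,L]^n$.*

Starting (1) from $g$ defines $V_k$ on all of $\mathbb Z_+^n$ without changing it on $X$. If $C$ is affine, we take $g$ affine. Our lower bounds use one further assumption.

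**Assumption 3.** The cap $\bar d$ is finite and $C$ is affine. Some sub-area $a$ contains two slots, labelled $1$ and $2$, with positive margins $m_i:=r+\bar d-[C(x+1_i)-C(x)]$.

By a *growing sequence* we mean a sequence of instances in which only $k$, $\lambda$ and $\bar x$ vary, with $N_a:=\pi(a)N\to\infty$ and $\lambda\pi(a)\to\lambda_0\in[0,1]$. Let $w_i$ be the attraction of slot $i$ at the charge $\bar d$, and define
$$
q:=\frac{w_1}{1+w_1},\qquad \bar\tau:=\frac{w_2}{1+w_1+w_2},\qquad \theta:=\min\Big\{m_1,\frac{m_2}{q},1+w_1\Big\},
$$
omitting the entry $1+w_1$ if $\underline d=\bar d$. For $\tau\in[0,\bar\tau]$, define
$$
\nu(\tau):=\big(q(1-\tau),\,\tau\big),\qquad \sigma(\tau):=\sqrt{q(1-\lambda_0q)-q(1-q)\tau}.
$$

### 3.3 Statement of Main Results

Assumptions 1 and 2 hold from now on.

**Theorem 2.** *Let $\bar d<\infty$.*

*(a) For all $k$, $\lambda$ and $\bar x$, we have $G_k\le(r+\bar d)\sqrt{nN}$.*

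*(b) Under Assumption 3, every growing sequence with $\bar x_1,\bar x_2\ge N_a$ satisfies*
$$
\liminf\frac{G_k}{\sqrt{N_a}}\ \ge\ \frac{\theta}{4\sqrt{2\pi}}\,\frac{(\sigma(0)-\sigma(\bar\tau))^2}{\sigma(0)+\sigma(\bar\tau)}\ >\ 0.\tag{2}
$$

*(c) Under Assumption 3 with $n=2$, consider a growing sequence with $\bar x=N\nu(\tau)+O(1)$, where $\tau\in(0,\bar\tau)$. There is $c_*>0$ such that, for large $N$, all concave extensible $\hat V_0,\dots,\hat V_k$ with $\hat V_0\ge V_0$ and $\hat V_{j+1}\ge\mathcal T\hat V_j$ satisfy*
$$
\hat V_k(\bar x)\ge V_k(\bar x)+c_*\sqrt N.
$$

Part (b) includes $\lambda_0=0$. Hence the preservation assumptions of [1] and [3] fail in large instances of this kind, however finely time is divided. Part (c) shows that the error reaches the initial state: no number of recursive cuts closes the gap to the optimal profit.

**Theorem 3.** *Let $\bar d=\infty$ and $\lambda\le1/2$. There is a constant $K$, depending only on $n$, $r$, $L$, $\underline d$, the $\pi(a)$ and the logit parameters, such that the following hold for all $k$, $\lambda$, $\bar x$ and $C$.*

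*(a) If $r+\underline d\le1$, then $G_k\le K$.*

*(b) For any $\underline d$, we have $G_k\le K\log^2(2+N)$.*

By Lemma 7 below, the condition in (a) makes the minimum charge inactive. Part (a) therefore covers logit pricing with unrestricted prices, as in [14]. Section 5 shows that $K$ cannot be replaced by zero.

Each theorem rests on one intermediate result. The first describes how $V_k$ separates from the fixed point.

**Proposition 4.** *Under Assumption 3, fix $\tau\in(0,\bar\tau)$ and a growing sequence. Let $y$ vanish outside slots $1$ and $2$, with $(y_1,y_2)=N_a\nu(\tau)+O(\sqrt{N_a})$ and $(y_1+qy_2-qN_a)/\sqrt{N_a}\to\alpha$. Then*
$$
\frac{V^*(y)-V_k(y)}{\sqrt{N_a}}\ \to\ \theta\,\mathbb E\big(\alpha+\sigma(\tau)Z\big)^+.
$$

The second is a relaxed form of concavity that does survive the recursion. For $y\in\mathbb R^n_+$, let $\hat y$ be obtained by rounding the coordinates of $y$ independently to neighbouring integers, with $\mathbb E\hat y=y$. Then $W_k(y):=\mathbb EV_k(\hat y)$ is the multilinear interpolation of $V_k$. For $\Gamma,B\ge0$, put
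$$
\psi(D):=\tfrac12\|D-\Gamma\mathbf 1\|^2,\qquad\varphi(z):=2B\sum_i\arctan\sqrt{z_i}.
$$

**Proposition 5.** *In the setting of Theorem 3(a), there are $\Gamma$ and $B$, depending on the same parameters as $K$, such that*
$$
\mathbb EV_k(Y)\le W_k(z+D)+\psi(D)+\varphi(z)+nL\tag{3}
$$
*for all $k$, all finitely supported $Y$ in $\mathbb Z_+^n$ with mean $z$, and all $D\in\mathbb R_+^n$. In the setting of Theorem 3(b), for any $\bar k$, (3) holds for all $k\le\bar k$ with $B=0$ and $\Gamma=\log(1+\lambda\bar k)+O(1)$.*

## 4 Fixed Point Profile and Approximate Concavity Preservation

### 4.1 Capped Charges

#### 4.1.1 Deterministic Relaxation

Let $F_k(y)$ be the supremum of
$$
k\,\mathbb E\sum_ip_i(d)(r+d_i)+g\big(y-k\,\mathbb Ep(d)\big)
$$
over finitely supported random charge vectors $d$ with $k\,\mathbb Ep(d)\le y$. The following is a version of the classical estimate in [5].

**Lemma 6.** *The function $F_k$ is concave, and $0\le F_k-V_k\le(r+\bar d)\sqrt{nN}$.*

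Since $\tilde V_k\le F_k$, this proves Theorem 2(a).

In the rest of Section 4.1, all slots except $1$ and $2$ are full. Replacing $\lambda$ by $\lambda\pi(a)$, we may assume $n=2$ and $N_a=N$. The deficit $\Delta_k:=V^*-V_k$ satisfies
$$
\Delta_k(y)=\min_{\text{policies}}\mathbb E\,[\text{total discount}+m_1\ell_1+m_2\ell_2],\tag{4}
$$
where a sale at charge $d_i$ carries the discount $\bar d-d_i$, and $\ell$ is the final spare capacity.

#### 4.1.2 Proof of Proposition 4

Write $\nu=\nu(\tau)$ and $\sigma=\sigma(\tau)$.

*Step 1: a deterministic estimate.* At the cap, the choice probabilities of an arriving customer are $\nu(0)$ if only slot $1$ is open, and $\nu(\bar\tau)$ if both are. Randomising over offers realises every point of the triangle with vertices $0,\nu(0),\nu(\bar\tau)$ without discounts. The point $\nu$ lies in the interior of the edge opposite $0$.

Let $\nu'$ be close to $\nu$, and put $e:=\nu_1'+q\nu_2'-q$. If $e\le0$, then $\nu'$ is in the triangle. If $e>0$, we can realise $\nu'-e1_1$ or $\nu'-(e/q)1_2$ instead, losing $m_1e$ or $m_2e/q$ per customer.

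If $\underline d<\bar d$, we can also realise $\nu'$ itself. Put $\nu'_0:=1-\nu_1'-\nu_2'$, give slot $1$ the attraction $v_1=\nu_1'/\nu_0'=w_1+(1+w_1)e/\nu_0'$, and open slot $2$ at the cap with a suitable probability. The discount per customer is
$$
\nu_1'\log(v_1/w_1)\le(v_1/w_1)(1+w_1)e=(1+w_1)e+O(e^2).
$$

Combining the best option with Lemma 6 gives a constant $\rho\in(0,\min_i\nu_i)$ with the following property. If $N'=\lambda k'$ and $y'=N'\nu+\zeta$ with $\|\zeta\|\le\rho N'$, then
$$
\Delta_{k'}(y')\le\theta(\zeta_1+q\zeta_2)^++O(\|\zeta\|^2/N')+(r+\bar d)\sqrt{2N'}.\tag{5}
$$

*Step 2: upper bound.* Fix $\varepsilon\in(0,1)$ and put $k'=\lfloor\varepsilon k\rfloor$. For the first $k-k'$ steps, charge the cap, keep slot $1$ open, and open slot $2$ with probability $\tau/\bar\tau$. Ignoring capacities, the sales vectors $\xi$ of these steps are independent with mean $\lambda\nu$, and
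$$
\operatorname{Var}(\xi_1+q\xi_2)=\lambda\big[q-q(1-q)\tau-\lambda q^2\big].
$$
Let $\Xi$ be their sum and put $\zeta:=y-\Xi-N'\nu$. Then $\mathbb E\|\zeta\|^2=O(N)$, and $(\zeta_1+q\zeta_2)/\sqrt N$ converges in law to $\alpha+\sqrt{1-\varepsilon}\,\sigma Z$.

If $\|\zeta\|\le\rho N'$, no slot has filled and (5) applies. The complementary event has probability $O(1/N)$ and deficit $O(N)$. The second-moment bound gives uniform integrability, so
$$
\limsup\frac{\Delta_k(y)}{\sqrt N}\le\theta\,\mathbb E\big(\alpha+\sqrt{1-\varepsilon}\,\sigma Z\big)^++(r+\bar d)\sqrt{2\varepsilon}.
$$
Letting $\varepsilon\to0$ gives the upper bound.

*Step 3: lower bound.* Follow an optimal policy. In step $j$, let $p^j$ be the sale probabilities, $\xi^j$ the sales vector and $e_j:=p_1^j+qp_2^j-\lambda q$. The logit formula gives
$$
e_j=\frac{\lambda(v_1-w_1)}{(1+w_1)(1+v_1+v_2)}.
$$
Since $v_1-w_1\le v_1\log(v_1/w_1)$, the expected discount in step $j$ is at least $(1+w_1)e_j^+$. If $\underline d=\bar d$, then $e_j\le0$. In both cases the expected discount is at least $\theta e_j^+$.

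Define the martingale sum $M:=\sum_j[\xi_1^j+q\xi_2^j-\lambda q-e_j]$. Then
$$
\ell_1+q\ell_2=(y_1+qy_2-qN)-M-\sum_je_j.\tag{6}
$$
By (4) and $\ell\ge0$,
$$
\Delta_k(y)\ge\theta\,\mathbb E\Big[\sum_je_j^++\ell_1+q\ell_2\Big]\ge\theta\,\mathbb E\big(y_1+qy_2-qN-M\big)^+.\tag{7}
$$

By Step 2 and (7), $\mathbb E\sum_je_j^+$, $\mathbb E\ell_1$ and $\mathbb E\ell_2$ are $O(\sqrt N)$. Taking expectations in (6) then gives $\mathbb E\sum_j|e_j|=O(\sqrt N)$. Moreover, $\sum_jp_2^j$ differs from $y_2-\ell_2$ by a martingale sum of variance at most $N$. The predictable quadratic variation of $M$ is
$$
\sum_j\big[\lambda q+e_j-q(1-q)p_2^j-(\lambda q+e_j)^2\big].
$$
By the preceding estimates, its ratio to $N$ tends to $\sigma^2$ in probability.

For martingales with uniformly bounded increments, this convergence implies that $M/\sqrt N$ tends in law to $\sigma Z$ [15, Corollary 3.1]. Fatou's lemma applied to (7) completes the proof. ∎

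#### 4.1.3 Proof of Theorem 2(b) and (c)

*(b)* Take $\tau_-<\tau_+$ in $(0,\bar\tau)$ and a rational $\mu\in(0,1)$, and put $\tau=\mu\tau_-+(1-\mu)\tau_+$. Choose $y^\pm=N\nu(\tau_\pm)+O(1)$ with coordinates divisible by the denominator of $\mu$. Then $y=\mu y^-+(1-\mu)y^+$ is a lattice point, and all three points lie in $X$ for large $N$. As $V^*$ is affine, Proposition 4 with $\alpha=0$ gives
$$
\frac{G_k}{\sqrt N}\ge\frac{\Delta_k(y)-\mu\Delta_k(y^-)-(1-\mu)\Delta_k(y^+)}{\sqrt N}\to\frac{\theta}{\sqrt{2\pi}}\big[\sigma(\tau)-\mu\sigma(\tau_-)-(1-\mu)\sigma(\tau_+)\big].
$$
The function $\sigma^2$ is affine and non-constant. On an interval $[s^2,t^2]$, the largest excess of the square root over its chord is $(t-s)^2/(4(s+t))$. Taking the supremum over $\tau_\pm$ and $\mu$ gives (2).

*(c)* Run the policy of Step 2 from $\bar x$ with $\varepsilon=1/2$, and let $y'$ be the state reached when $k'$ steps remain. Monotonicity of $\mathcal T$ gives $\hat V_{k'}\ge V_{k'}$, hence $\hat V_{k'}\ge\tilde V_{k'}$. No discounts have been given, so
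$$
\hat V_k(\bar x)\ge V^*(\bar x)-\mathbb E\Delta_{k'}(y')+\mathbb E\big[\tilde V_{k'}(y')-V_{k'}(y')\big].\tag{8}
$$
By (5) and the trivial bound $O(N)$, we have $\Delta_{k'}(y')=O(\sqrt N+\|\zeta\|)$, which gives uniform integrability. Proposition 4 and the central limit theorem therefore yield
$$
\mathbb E\Delta_{k'}(y')=\theta\sigma(\tau)\sqrt{N/(2\pi)}+o(\sqrt N)=\Delta_k(\bar x)+o(\sqrt N).
$$

Choose $\tau_\pm=\tau\pm s$ in $(0,\bar\tau)$ with $s>0$ and $\nu(\tau_\pm)<2\nu(\tau)$ componentwise. Let $h=N'(\nu(\tau_+)-\nu(\tau))+O(1)$ be an integer vector. On the event $\|\zeta\|\le\delta\sqrt N$, the points $y'\pm h$ lie in $X$ for large $N$. By Proposition 4,
$$
\big[\Delta_{k'}(y')-\tfrac12\Delta_{k'}(y'+h)-\tfrac12\Delta_{k'}(y'-h)\big]\big/\sqrt{N'}
$$
is, up to $o(1)$, a continuous function of $(\zeta_1+q\zeta_2)/\sqrt{N'}$ that is positive at zero. The error is uniform on the event, because the proposition holds along every sequence.

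For small fixed $\delta$, it follows that $\tilde V_{k'}(y')-V_{k'}(y')$ is at least a constant times $\sqrt N$ on this event. Its probability is bounded away from zero by the central limit theorem. Now (8) proves the claim. ∎

### 4.2 Uncapped Charges

Throughout this section $\bar d=\infty$ and $\lambda\le1/2$. Constants depend only on the parameters listed in Theorem 3.

#### 4.2.1 Sale Probabilities as Decision Variables

Following [14] and [1], we optimise over $p$. For $i=(a,s)$, put $b_i:=r+\beta_c+\beta_s$ and $\bar v_i:=e^{b_i-r-\underline d}$. Let $p_{a,0}:=\lambda\pi(a)-\sum_{i\in a}p_i$. The feasible set is the polytope $P$ defined by $0\le p_i\le\bar v_ip_{a,0}$ for $i\in a$. Equation (1) becomes $V_{k+1}=V_k+H(\gamma_k)$, where
$$
H(\gamma):=\max_{p\in P}\{f(p)-p^\top\gamma\},\qquad f(p):=\sum_a\sum_{i\in a}p_i\Big(b_i-\log\frac{p_i}{p_{a,0}}\Big).
$$
The function $H$ is convex. We need three estimates.

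**Lemma 7.** *There is $c\in(0,1]$ with the following property. For $\gamma\in[0,\infty]^n$, the maximiser $p$ is unique. If $\gamma^{(i)}$ denotes $\gamma$ with its $i$th entry set to $\infty$, then both $p_i$ and $H(\gamma)-H(\gamma^{(i)})$ lie in*
$$
[c\lambda e^{-\gamma_i},\ c^{-1}\lambda e^{-\gamma_i}].
$$
*If $r+\underline d\le1$, then $p$ remains optimal when the minimum charge is removed.*

**Lemma 8.** *There is $K_1$ such that, whenever $y_i\ge1$,*
$$
\gamma_{k,i}(y)\ge0\qquad\text{and}\qquad\big|\gamma_{k,i}(y)-\log(1+N/y_i)\big|\le K_1.
$$

Consequently, all second differences of $V_k$ are bounded in absolute value by $K_2:=2K_1+1$. With $c_1:=ce^{-K_1}$, the maximiser for $\gamma_k(y)$ satisfies, for $y_i\ge1$,
$$
c_1\lambda\frac{y_i}{y_i+N}\le p_i\le\frac{\lambda}{c_1}\,\frac{y_i}{y_i+N}.\tag{9}
$$

**Lemma 9.** *If $r+\underline d\le1$, there is $A$ such that, for $y_i\ge1$ and $k\ge1$,*
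$$
\gamma_{k,i}(y)-\gamma_{k,i}(y+1_i)\le A\,(1/y_i+1/N).
$$

#### 4.2.2 Proof of Proposition 5 and Theorem 3

We use induction on $k$, and compare the random state $Y$ with a single reference point. Averaging the sale probabilities over $Y$ gains revenue, but moves the conditional mean of the state away from the reference point. For most slots, the offset $D$ absorbs this movement. For scarce slots, whose opportunity costs may be unbounded, we move the reference point instead and use Lemma 9.

For $k=0$, Lemma 1 gives
$$
\mathbb EV_0(Y)\le g(z)\le g(\lfloor z\rfloor)+nL\le W_0(z+D)+nL.
$$
Assume (3) for $k$, and fix $Y$ with mean $z$. Let $p=p(Y)$ be the maximiser for $\gamma_k(Y)$, and define
$$
\bar p:=\mathbb Ep\in P,\qquad\delta_i:=\frac{\mathbb E(p_i-\bar p_i)^+}{\bar p_i}\in[0,1],\qquad Q:=\sum_i\bar p_i\delta_i^2,
$$
with $\delta_i=0$ if $\bar p_i=0$.

*Step 1: the gain from averaging.* We have
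$$
f(p)+\sum_ip_i\log p_i=b^\top p+\sum_a(\lambda\pi(a)-p_{a,0})\log p_{a,0},
$$
which is concave. Pinsker's inequality for the density $p_i/\bar p_i$ gives $\mathbb E[p_i\log(p_i/\bar p_i)]\ge2\bar p_i\delta_i^2$. Hence
$$
\mathbb Ef(p)\le f(\bar p)-2Q.\tag{10}
$$

*Step 2: scarce slots.* It suffices to prove (3) at $k+1$ for a minimiser $D$ of $W_{k+1}(z+D)+\psi(D)$ over $\mathbb R^n_+$. One exists because $W_{k+1}$ is continuous and non-decreasing. Put $y:=z+D$. Slots with $y_i=0$ are full in every state below, and we omit them. Define
$$
S:=\{i:D_i<1\},\qquad S_0:=\{i\in S:y_i<1\},\qquad S_1:=S\setminus S_0.
$$
Note that $y_i\ge1$ for all $i\notin S_0$.

For $i\in S$, minimality shows that the right derivative of $W_{k+1}$ at $y$ in coordinate $i$ exceeds $\Gamma-1$. This derivative is an average of $\gamma_{k+1,i}$ over states with $i$th coordinate $\lfloor y_i\rfloor+1$. By Lemma 8,
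$$
\Gamma-1<K_1+\log\Big(1+\frac{N+\lambda}{\lfloor y_i\rfloor+1}\Big).
$$
In case (b), take $\Gamma=1+K_1+\log(1+\lambda\bar k)$. Then $S=\emptyset$ for $k<\bar k$, and Lemma 9 will not be needed.

In case (a), a large constant $\Gamma$ makes $y_i/N$ as small as we wish on $S$. By (9), $\bar p_i\le z_i/(c_1N)\le y_i/(c_1N)$. We can therefore fix $\Gamma$ so that
$$
y_i\le N\ \text{ for }i\in S,\qquad\sum_{i\in S}\bar p_i\le\frac1{2K_2}.\tag{11}
$$

*Step 3: a coupling.* Put $\rho_i:=\bar p_i$ for $i\notin S_0$, $\rho_i:=0$ for $i\in S_0$, and $\rho_0:=1-\sum_i\rho_i\ge1/2$. Given $Y$, draw a signal $\omega\in\{0,1,\dots,n\}$ and a sales vector $\xi$ by
$$
(\omega,\xi)=\begin{cases}(i,1_i)&\text{with probability }\min\{p_i,\rho_i\},\\(i,0)&\text{with probability }(\rho_i-p_i)^+,\\(0,1_i)&\text{with probability }(p_i-\rho_i)^+,\end{cases}
$$
and $(\omega,\xi)=(0,0)$ otherwise. The listed probabilities sum to at most $2\lambda\le1$.

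Given $Y$, the vector $\xi$ has the optimal sales law. The signal has law $\rho$ and is independent of $Y$. Thus the conditional means $z^\omega:=\mathbb E[Y-\xi\mid\omega]\ge0$ are
$$
z^i=z-(1-\delta_i)1_i,\qquad z^0=z-\eta,
$$
where $\rho_0\eta_i=\bar p_i\delta_i$ for $i\notin S_0$ and $\rho_0\eta_i=\bar p_i$ for $i\in S_0$. In particular, $\eta_i\le\min\{1,z_i\}$.

Define the new reference points
$$
y^i:=y-1_i\ \ (i\notin S),\qquad y^i:=y-(1-\delta_i)1_i\ \ (i\in S_1),\qquad y^0:=y-\sum_{i\in S}\eta_i1_i,
$$
and put $D^\omega:=y^\omega-z^\omega$. Only the coordinates $i\notin S$ of $D$ change. They fall by $\delta_i$ if $\omega=i$ and rise by $\eta_i$ if $\omega=0$. Hence $D^\omega\ge0$, $\mathbb ED^\omega=D$ and $\mathbb E\|D^\omega-D\|^2\le2Q$, so that $\mathbb E\psi(D^\omega)\le\psi(D)+Q$.

Now $\mathbb EV_{k+1}(Y)=\mathbb Ef(p)+\mathbb EV_k(Y-\xi)$. Applying (10), and (3) conditionally on $\omega$ with offset $D^\omega$, gives
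$$
\mathbb EV_{k+1}(Y)\le f(\bar p)-Q+\mathbb EW_k(y^\omega)+\psi(D)+\mathbb E\varphi(z^\omega)+nL.\tag{12}
$$

*Step 4: the cost of moving the reference point.* Put $\bar\gamma_i:=\mathbb E[\gamma_{k,i}(\hat y)\mid\hat y_i\ge1]$. For $i\notin S_0$, this equals $W_k(y)-W_k(y-1_i)$. For $i\in S_0$, it is the slope of $W_k$ in coordinate $i$ on $[0,1]$. We claim that
$$
\mathbb EW_k(y^\omega)\le W_k(y)-\bar p^\top\bar\gamma+Q+\sum_{i\in S_1}\frac{5A^2\bar p_i}{y_i^2}+\sum_{i\in S_0}\bar p_i.\tag{13}
$$

First replace $W_k(y^0)-W_k(y)$ by $\sum_{i\in S}[W_k(y-\eta_i1_i)-W_k(y)]$. The mixed derivatives of $W_k$ are bounded by $K_2$. By the Cauchy–Schwarz inequality and (11), the resulting error in the expectation is at most
$$
\frac{\rho_0K_2}{2}\Big(\sum_{i\in S}\eta_i\Big)^2\le K_2\Big(\sum_{i\in S}\bar p_i\Big)\Big(Q+\sum_{i\in S_0}\bar p_i\Big)\le\frac12\Big(Q+\sum_{i\in S_0}\bar p_i\Big).
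$$

After this replacement, each $i\notin S_1$ contributes exactly $-\bar p_i\bar\gamma_i$. For $i\in S_1$, consider $u\mapsto-W_k(y-u1_i)$ on $[0,1]$. Slot $i$ contributes $-\bar p_i\bar\gamma_i$ plus
$$
\bar p_i\delta_i\times\big(\text{mean slope on }[1-\delta_i,1]-\text{mean slope on }[0,\eta_i]\big).
$$
The slope changes at most once. By Lemma 9 and (11), it increases by at most $A(1/\lfloor y_i\rfloor+1/N)\le3A/y_i$. The extra term is therefore at most
$$
3A\bar p_i\delta_i/y_i\le\tfrac12\bar p_i\delta_i^2+5A^2\bar p_i/y_i^2.
$$
Summing proves (13).

*Step 5: the Bellman inequality between lattice points.* Let $\gamma^\circ$ denote $\gamma$ with its entries in $S_0$ set to $\infty$. Lemma 7 and Jensen's inequality give
$$
W_{k+1}(y)-W_k(y)=\mathbb EH(\gamma_k(\hat y))\ge H(\bar\gamma^\circ)+c\lambda\sum_{i\in S_0}y_ie^{-\bar\gamma_i}.
$$
By Lemma 7 again, the right-hand side is at least $H(\gamma')$, where $\gamma'_i=\bar\gamma_i-\log(c^2y_i)$ on $S_0$ and $\gamma_i'=\bar\gamma_i$ elsewhere. Since $\bar p\in P$,
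$$
W_k(y)+f(\bar p)-\bar p^\top\bar\gamma\le W_{k+1}(y)-\sum_{i\in S_0}\bar p_i\log(c^2y_i).\tag{14}
$$

*Step 6: paying for the errors.* The function $\varphi$ is concave, $\mathbb Ez^\omega=z-\bar p$ and $z\le y$. Hence
$$
\mathbb E\varphi(z^\omega)\le\varphi(z)-\sum_{i\in S}\frac{B\,\bar p_i}{\sqrt{y_i}\,(1+y_i)}.\tag{15}
$$
In case (a), choose $B$ so that $B/(\sqrt u\,(1+u))$ is at least $5A^2/u^2$ on $[1,\infty)$ and at least $1-\log(c^2u)$ on $(0,1)$. In case (b), $S$ is empty and $B=0$ suffices. Substituting (13)–(15) into (12) gives
$$
\mathbb EV_{k+1}(Y)\le W_{k+1}(y)+\psi(D)+\varphi(z)+nL,
$$
which proves Proposition 5.

Finally, take $z\in X$ and $D=0$ in (3). Then $G_k\le n(\Gamma^2/2+4B+L)$, which proves both parts of Theorem 3. ∎

## 5 Illustrative Examples

**Capped charges.** Take one sub-area, two slots, no delivery cost, and a fixed charge with $r+\bar d=1$ and $w_1=1$. Let $k=4$, and pass to the limit $\lambda\to1$, $w_2\to\infty$. Slot $2$ now sells whenever it is offered, so it is optimal to sell it out and offer slot $1$ to the remaining customers. For $y_2\le4$,
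$$
V_4(y)=y_2+\mathbb E\min\{y_1,\mathrm{Bin}(4-y_2,1/2)\}.
$$

| $y$ | $(0,4)$ | $(1,2)$ | $(2,0)$ |
|---|---|---|---|
| $V^*(y)$ | $4$ | $3$ | $2$ |
| $V_4(y)$ | $4$ | $11/4$ | $13/8$ |

The middle value is $1/16$ below the average of the other two. By continuity, the gap stays positive for $\lambda$ near $1$ and large finite $w_2$. This is the mechanism of Theorem 2: the variance of demand is affine along the segment, while the loss follows the standard deviation.

The constant in (2) can be small. For the parameters of [1, Section 5], with the less popular slot labelled $1$, it is about $1.2\times10^{-3}$. The theorem is thus consistent with the absence of a gap in that example, whose capacities are $4$.

**Uncapped charges.** Take one sub-area, $\bar x=(1,3)$, the convex cost $C(x)=\max\{3x_1,x_2\}$ and $r+\underline d\le1$. For $m=1,2,3$, we have $\gamma_0(1,m)=(m,1)$ and
$$
V_1(1,m)=m-3+H(m,1).
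$$
By (16) in the Appendix, the optimal ratio $v_1/v_2$ is proportional to $e^{-\gamma_1}$. No maximiser is shared by two values of $\gamma_1$, so $H(\cdot,1)$ is strictly convex. Hence $G_1>0$ for every $\lambda$.

## 6 Conclusions and Future Work

Under a price cap, the value function of slot pricing can be at distance $\Theta(\sqrt N)$ from all concave functions, and recursive cutting-plane bounds inherit this error. Without price limits, the distance is bounded uniformly in the horizon and the capacities. Proposition 4 suggests supplementing concave basis functions with its Gaussian profile when the cap binds.

We do not know whether the factor $\log^2N$ in Theorem 3(b) is needed, or whether Theorem 3 extends to $\lambda>1/2$. The constant $K$ produced by our proof is large. Finally, our results concern values and bounds. The profit lost by pricing against the best concave approximation remains to be determined.

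## Appendix

**Proof of Lemma 1.** Fix $y\in X$ and a supergradient $s$ of the polyhedral function $\tilde V_0$ at $y$. Let $J=\{i:0<y_i<\bar x_i\}$. Testing at $y\pm1_i$ gives $s_i\in[0,L]$ for $i\in J$.

For $y'\in X$, let $y''$ agree with $y'$ on $J$ and with $y$ elsewhere. Assumption 2 and the supergradient inequality at $y''$ give
$$
V_0(y')\le V_0(y'')+L\sum_{i:\,y_i=0}y_i'\le V_0(y)+\sum_{i\in J}s_i(y_i'-y_i)+L\sum_{i:\,y_i=0}y_i'.
$$
This affine majorant is exact at $y$. Take the minimum of these majorants over $y\in X$. ∎

**Proof of Lemma 6.** Mixing distributions of charges shows that $F_k$ is concave. Using the time-averaged distribution of the optimal charges, Jensen's inequality gives $V_k\le F_k$.

Conversely, draw $d$ independently in each step from a distribution feasible for $F_k(y)$. In sub-area $a$, offer the non-full slots at the charges $d$ with probability
$$
\frac{1+\sum_{i\in a\text{ not full}}v_i}{1+\sum_{i\in a}v_i},
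$$
and otherwise offer nothing. Each non-full slot then sells with probability exactly $p_i(d)$. Total sales are thus $\min\{\Xi_i,y_i\}$, where $\Xi_i$ is the binomial demand without capacities and $\mathbb E\Xi_i\le y_i$.

Relative to the deterministic objective, lost orders and the terminal value together cost at most
$$
(r+\bar d+L)\sum_i\mathbb E(\Xi_i-\mathbb E\Xi_i)^+\le\frac{r+\bar d+L}{2}\sum_i\sqrt{\mathbb E\Xi_i}\le(r+\bar d)\sqrt{nN}.\qquad∎
$$

**Proof of Lemma 7.** The maximisation separates over sub-areas. Let $R_a$ be the maximum of $\sum_{i\in a}v_i(b_i-\log v_i-\gamma_i)/(1+\sum_{i\in a}v_i)$ over $0\le v\le\bar v$. Then $0\le R_a\le\sum_ie^{b_i-1}$, and
$$
\sum_{i\in a}v_i(b_i-\log v_i-\gamma_i-R_a)\le R_a,
$$
with equality exactly at the maximisers. Maximising term by term gives
$$
v_i=\min\{\bar v_i,\ e^{b_i-1-R_a-\gamma_i}\}.\tag{16}
$$
If $r+\underline d\le1$, the second entry is the minimum. The inequality then holds for all $v\ge0$, which proves the last claim.

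As $\gamma\ge0$, (16) places $v_i$, and hence $p_i/\lambda$, within constant factors of $e^{-\gamma_i}$. Setting $p_i$ to zero while keeping the other sale probabilities is feasible and raises the other charges. It therefore loses at most $p_i(b_i-\log v_i-\gamma_i)=O(p_i)$, so $H(\gamma)\to H(\gamma^{(i)})$ as $\gamma_i\to\infty$. Integrating $\partial H/\partial\gamma_i=-p_i$ gives the bounds on $H(\gamma)-H(\gamma^{(i)})$. ∎

**Proof of Lemma 8.** Fix $i$, and write $u=\gamma_{k,i}$, $u'=\gamma_{k+1,i}$ and $m=y_i$. Then
$$
u'(y)=u(y)+H(\gamma_k(y))-H(\gamma_k(y-1_i)).
$$
Whenever the terms are finite, $\gamma_{k,j}(y-1_i)-\gamma_{k,j}(y)=u(y-1_j)-u(y)$. Define the averaging operator
$$
(\mathcal A_pu)(y):=u(y)+\sum_jp_j[u(y-1_j)-u(y)],
$$
which puts weight at least $1/2$ on $u(y)$. For $m\ge2$, convexity of $H$ gives
$$
\mathcal A_{p(y-1_i)}u(y)\le u'(y)\le\mathcal A_{p(y)}u(y).\tag{17}
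$$
For $m=1$, first set $\gamma_{k,i}(y)$ to $\infty$ using Lemma 7. This gives feasible $p',p''$ with $p_i'=p''_i=0$ such that
$$
\mathcal A_{p'}u(y)+c\lambda e^{-u(y)}\le u'(y)\le\mathcal A_{p''}u(y)+c^{-1}\lambda e^{-u(y)}.\tag{18}
$$
Non-negativity follows by induction on $k$, simultaneously for all $i$.

*Upper bound.* We show by induction that $u(y)\le\bar u_k(m):=L+\log(1+\Lambda N/m)$ for a constant $\Lambda\ge1$. This holds at $k=0$. Put $s:=\bar u_k(m)-u(y)\ge0$. Since $\bar u_k(m-1)-\bar u_k(m)\le2/m$ for $m\ge2$, (17) and (18) give
$$
u'(y)\le\bar u_k(m)-\frac s2+\frac{2\lambda}{cm}e^{-u(y)}.
$$
If $s\ge2/c$, this is at most $\bar u_k(m)$. Otherwise the last term is at most $(2e^{2/c}/c)\,\lambda/(m+\Lambda N)$. By concavity of the logarithm,
$$
\bar u_{k+1}(m)-\bar u_k(m)\ge\log(1+\Lambda)\frac{\lambda}{m+\Lambda N},
$$
so a large $\Lambda$ closes the induction.

*Lower bound.* Put $s_0:=\Lambda e^L/c$, $\varepsilon:=ce^{-s_0}/4$ and $t:=1+\varepsilon N$. We show by induction that $u(y)\ge\underline u_k(m):=(\log(t/m))^+$. This holds at $k=0$. We may assume $m<t+\varepsilon\lambda$, since otherwise $\underline u_{k+1}(m)=0$. It suffices to prove $u'(y)\ge\underline u_k(m)+\varepsilon\lambda/t$.

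If $m=1$, put $s:=u(y)-\log t\ge0$. By (18),
$$
u'(y)-\log t\ge\frac s2+\frac{c\lambda e^{-s}}t\ge\frac{c\lambda}t(s+e^{-s})\ge\frac{c\lambda}t.
$$

If $m\ge2$, then $t>m-1/2$, so $\underline u_k(m-1)-\underline u_k(m)\ge1/(2m)$. Put $s:=u(y-1_i)-\underline u_k(m-1)\ge0$. By (17) and Lemma 7,
$$
u'(y)-\underline u_k(m)\ge c\lambda e^{-u(y-1_i)}\Big(s+\frac1{2m}\Big).
$$
For $s\le s_0$, this is at least $c\lambda e^{-s_0}(m-1)/(2mt)\ge\varepsilon\lambda/t$. For $s>s_0$, the upper bound already proved shows that it is at least $\Lambda\lambda/(1+\Lambda N)\ge\varepsilon\lambda/t$.

Both $\bar u_k(m)$ and $\underline u_k(m)$ are within a constant of $\log(1+N/m)$. ∎

**Proof of Lemma 9.** Put $\kappa_k(y):=\gamma_{k,i}(y)-\gamma_{k,i}(y+1_i)$, which is at most $K_2$ by Lemma 8. We prove the claim at $k+1$ by induction, with $A\ge2K_2$. It is immediate unless $A(1/y_i+1/(N+\lambda))<K_2$. We may therefore assume $y_i\ge3$, $N\ge1$ and $h:=1/y_i+1/N\le2K_2/A$. In particular, the step from $k=0$ needs no hypothesis.

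Let $p$ be the maximiser for $\gamma_k(y)$, let $i\in a$, and put $p^\pm:=p\pm\eta p_i1_i$. We have
$$
-\frac{\partial^2f}{\partial p_i^2}=\frac1{p_i}+\frac2{p_{a,0}}+\frac{\lambda\pi(a)-p_{a,0}}{p_{a,0}^2},
$$
and $p_{a,0}/\lambda$ is bounded below. Hence there are constants $\eta_0\le1/2$ and $K_3$ such that, for $0\le\eta\le\eta_0$, the vectors $p^\pm$ arise from unrestricted charges and
$$
2f(p)-f(p^+)-f(p^-)\le K_3\eta^2p_i.
$$
By the last claim of Lemma 7, we may use $p^\pm$ to bound $V_{k+1}(y\pm1_i)$ from below. This yields
$$
\kappa_{k+1}(y)\le K_3\eta^2p_i+\mathcal A_p\kappa_k(y)-\eta p_i\big[\kappa_k(y)+\kappa_k(y-1_i)\big].
$$
The values of $\kappa_k$ on the right have non-negative coefficients with sum $1-2\eta p_i$.

Take $\mu:=2+1/c_1$ and $\eta:=\mu h$, and choose $A\ge\max\{2K_2\mu/\eta_0,\,K_3\mu^2\}$, so that $\eta\le\eta_0$. The induction hypothesis and $1/(y_i-1)-1/y_i\le2h^2$ give
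$$
\kappa_{k+1}(y)\le Ah+p_ih^2(K_3\mu^2+2A-2A\mu)\le Ah-Ap_ih^2/c_1.
$$
By (9), $p_ih^2\ge c_1\lambda/N^2$. Therefore
$$
\kappa_{k+1}(y)\le A\Big(\frac1{y_i}+\frac1N-\frac\lambda{N^2}\Big)\le A\Big(\frac1{y_i}+\frac1{N+\lambda}\Big).\qquad∎
$$

## References

[1] D. Lebedev, P. Goulart and K. Margellos, "A concave value function extension for the dynamic programming approach to revenue management in attended home delivery," *European Control Conference*, 2019. arXiv:1903.06647.

[2] D. Lebedev, P. Goulart and K. Margellos, "Dynamic programming for optimal delivery time slot pricing," arXiv:1910.11757, 2019.

[3] D. Lebedev, P. Goulart and K. Margellos, "Gradient-bounded dynamic programming with submodular and concave extensible value functions," arXiv:2005.11213, 2020.

[4] X. Yang and A. K. Strauss, "An approximate dynamic programming approach to attended home delivery management," *European Journal of Operational Research*, vol. 263, 2017.

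[5] G. Gallego and G. van Ryzin, "A multiproduct dynamic pricing problem and its applications to network yield management," *Operations Research*, vol. 45, 1997.

[6] S. Jasin, "Reoptimization and self-adjusting price control for network revenue management," *Operations Research*, vol. 62, 2014.

[7] Y. Wang and H. Wang, "Constant regret re-solving heuristics for price-based revenue management," arXiv:2009.02861, 2020.

[8] M. Suh and G. Aydin, "Dynamic pricing of substitutable products with limited inventories under logit demand," *IIE Transactions*, vol. 43, 2011.

[9] S. Mahajan and G. van Ryzin, "Stocking retail assortments under dynamic consumer substitution," *Operations Research*, vol. 49, 2001.

[10] G. Li, Z. Wang and J. Zhang, "Constant regret in network revenue management with multinomial logit choice," arXiv:2612.29836, 2026.

[11] K. Marton, "A measure concentration inequality for contracting Markov chains," *Geometric and Functional Analysis*, vol. 6, 1996.

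[12] N. Gozlan, C. Roberto, P.-M. Samson and P. Tetali, "Kantorovich duality for general transport costs and applications," *Journal of Functional Analysis*, vol. 273, 2017.

[13] B. Klartag and J. Lehec, "Poisson processes and a log-concave Bernstein theorem," *Studia Mathematica*, vol. 247, 2019.

[14] L. Dong, P. Kouvelis and Z. Tian, "Dynamic pricing and inventory control of substitute products," *Manufacturing & Service Operations Management*, vol. 11, 2009.

[15] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*. Academic Press, 1980.
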